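\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\eps}{\epsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Top}{\mathrm{Top}}
\newcommand{\Enc}{\mathrm{Enc}}
\newcommand{\Dec}{\mathrm{Dec}}
\newcommand{\Eval}{\mathrm{Eval}}
\newcommand{\Pool}{\mathit{Pool}}
\newcommand{\Gram}{\mathit{Gram}}
\newcommand{\Counts}{\mathit{Counts}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}

\begin{document}

\title{Differentially Private Synthetic Control for All Targets at Once,\\ and the Hardness of Releasing Marginals}
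\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Synthetic control predicts the untreated trajectory of a target unit by a weighted combination of donors. The differentially private algorithms of Rho, Cummings and Misra spend a privacy budget on each target, and their error bounds grow with the number of donors. We ask for one private release that serves every target. For weights spread over $k$ donors observed for $T$ periods, we achieve error $\tilde O(T^{1/4}/\sqrt{\eps k})$ on arbitrary bounded data. We prove that this rate is optimal up to logarithmic factors for errors down to $T^{-1/2}$. For ridge weights it is attained in polynomial time. For the nonnegative weights of classical synthetic control, we prove that no polynomial-time release, in any format, reaches inverse-polynomial error with polynomially many donors. The only assumption is a pseudorandom generator with constant locality and polynomial stretch.

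The proof answers a long-standing question in private data release. Under the same assumption, no polynomial-time private algorithm summarizes all marginals of a dataset with $d$ attributes and $\mathrm{poly}(d)$ rows to error $o(1)$. Earlier hardness results required either that the output be synthetic data or that the queries be cryptographic constructions.
\end{abstract}

\section{Introduction}

To measure the effect of a treatment on one unit, an analyst needs the outcomes that the unit would have had without it. Synthetic control \cite{AG03,ADH10} estimates these outcomes from untreated \emph{donors}. It finds weights under which the donors reproduce the target's past, and applies the same weights to their future. When the donors are patients, their records require protection. Rho, Cummings and Misra \cite{RCM23} therefore introduced synthetic control under differential privacy \cite{DMNS06}, with a donor's whole time series as the protected record.

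Two obstacles stand between that work and a usable private donor registry. First, its error bounds grow at least linearly with the number of donors, although all outcomes lie in $[-1,1]$. Second, each target consumes its own privacy budget. A registry is valuable because it is reused, for every patient in a trial and then for the next trial. Its curator would like to publish once and let analysts bring as many targets as they wish.

We determine how accurate such a release can be, and show that whether it can be computed depends on the weights that the analyst allows.

\subsection{Our Contributions}

Our first result is a private \emph{synthetic donor pool} (Theorems \ref{thm.priv} and \ref{thm.acc}). Every weighting $f$ of the real donors is reproduced in every period, up to $\tilde O(T^{1/4}\|f\|_2/\sqrt\eps)$, by a weighting of the synthetic donors that is at least as spread out. The converse also holds. An analyst can therefore run simplex, ridge or elastic-net synthetic control on the synthetic pool for any number of targets. Theorem \ref{thm.lower} gives a matching lower bound for every release format.

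This algorithm takes exponential time. For ridge weights, the choice made in \cite{RCM23}, a noisy Gram matrix attains the same rate in polynomial time (Theorem \ref{thm.gram}). Our main result is that the nonnegative weights of the original method admit no efficient release, under a standard cryptographic assumption (Theorem \ref{thm.hardsc}).

We derive this from a theorem about \emph{marginals}, the queries that ask what fraction of rows have given values on given attributes (Theorem \ref{thm.hard}). All marginals can be released privately from $\mathrm{poly}(d)$ rows in exponential time \cite{BLR08,HR10}. Whether polynomial time suffices, and more broadly whether any natural family of counting queries is hard to release when the format is unrestricted, are well-known open questions \cite{TUV12,Vad17}. We show that polynomial time does not suffice for any error tending to zero.

\subsection{Related Work}

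\paragraph{Synthetic Control.}
The original method constrains the weights to the simplex \cite{AG03,ADH10}, and robust synthetic control uses ridge regression \cite{ASS18}. The norm $\|f\|_2$ already governs the non-private error \cite{Hir21}, so it is natural that it governs ours. The closest work is \cite{RCM23}, which privatizes the weight vector for one target by output or objective perturbation. Agarwal and Singh \cite{AS21} study causal inference from data to which privacy noise has already been added. The sets of weighted means that we approximate include the zonoid regions of \cite{KM97}.

\paragraph{Private Query Release.}
Our counting subroutine is a version of private multiplicative weights \cite{HR10,HLM12} with relative error. A guarantee of this kind, and the idea of recursing on the unresolved part of the domain, are due to Ghazi et al.\ \cite{PREM}. We include a short proof, which charges a record only for the updates that involve it, as in \cite{KMS21,CL23}. Our new step is a chaining argument, based on Maurey's sampling method, that is confined to the $k$ most extreme donors in each direction. Chaining was applied to private query release in \cite{BBNS19}. The noisy Gram matrix is the mechanism of \cite{DTTZ14}. Our statistical lower bound combines reconstruction with fingerprinting, following \cite{BUV14,BSU17}.

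\paragraph{Computational Hardness of Privacy.}
Thaler, Ullman and Vadhan \cite{TUV12} release all marginals to constant error using $2^{\tilde O(\sqrt d)}$ rows and time. Ullman and Vadhan \cite{UV11} show that \emph{synthetic data} is hard to produce even for two-way marginals; see \cite{FPT26} for tractable cases. That hardness comes from the format, since two-way marginals can be released by adding noise. Hardness for arbitrary formats comes from traitor tracing \cite{DNRRV09}, where queries run a decryption algorithm. Ullman \cite{Ull13} used local pseudorandom generators to make these queries constant-depth circuits, whose size exceeds the number of rows. Kowalczyk, Malkin, Ullman and Wichs \cite{KMUW18} obtained short queries from one-way functions, by showing that security for two ciphertexts suffices. Their queries decrypt a functional encryption scheme.

We use the two-ciphertext argument of \cite{KMUW18}, and combine secret sharing \cite{Sha79} with garbling \cite{Yao86} in the manner of \cite{GVW12}. What is new is a scheme with short ciphertexts in which decryption reads only a constant number of bits and table entries, so that a marginal can perform it. Local generators play a related role in hardness of learning \cite{DV21}.

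\section{Model and Preliminaries}

\subsection{Our Model}

The donor pool is a matrix $X\in[-1,1]^{n\times T}$ with rows $x_1,\dots,x_n$, where $n\ge2$. Its first $T_0$ columns form $X_{pre}$ and its last $T_1=T-T_0$ columns form $X_{post}$. A target is a vector $y_{pre}\in[-1,1]^{T_0}$. We make no distributional assumptions. For $v\in\R^p$, we write $\|v\|=\|v\|_2/\sqrt p$ for the root mean square norm. The notation $\tilde O$ hides a fixed power of $\ln(nT/\delta)$.

\subsection{Synthetic Control}

Given a compact set $W\subseteq\R^n$ of weights, synthetic control minimizes $\|X_{pre}^\top f-y_{pre}\|$ over $f\in W$ and predicts $X_{post}^\top f$. A weighting concentrated on one donor reveals that donor, so we require the weights to be spread out. For an integer $1\le k\le n$, the \emph{simplex weights} and \emph{ridge weights} are
\[
\Delta_k=\Big\{f:\ 0\le f_i\le \tfrac1k,\ \sum_i f_i=1\Big\}\ \subseteq\ B_k=\Big\{f:\ \|f\|_2^2\le \tfrac1k\Big\}.
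\]
A \emph{release} consists of a randomized algorithm $\cA$, which sees only $X$, and a deterministic predictor, which maps $\cA(X)$ and $y_{pre}$ to $\hat y_{post}\in\R^{T_1}$.

\begin{definition}\label{def.serve}
A release \emph{serves $W$ with error $\alpha$} if, for every $X$, the following holds with probability at least $0.99$. For every target $y_{pre}$ there is an $f\in W$ with
\[
\|X_{pre}^\top f-y_{pre}\|\le\min_{f'\in W}\|X_{pre}^\top f'-y_{pre}\|+\alpha
\quad\text{and}\quad
\|\hat y_{post}-X_{post}^\top f\|\le\alpha .
\]
\end{definition}

\begin{remark}
This guarantee transfers to latent variable models such as that of \cite{RCM23}. Let $X=M+Z$ and $y_{pre}=M_{pre}^\top f^*+z$ with $f^*\in W$. Suppose $\|M_{post}^\top u\|\le\kappa\|M_{pre}^\top u\|$ for all $u$, and let $\nu$ bound $\|Z_{pre}^\top f\|$ and $\|Z_{post}^\top f\|$ on $W$. The triangle inequality gives
\[
\|\hat y_{post}-M_{post}^\top f^*\|\le(1+\kappa)\alpha+(1+2\kappa)\nu+2\kappa\|z\| .
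\]
Only the first term is due to privacy.
\end{remark}

\subsection{Differential Privacy}

Two datasets are \emph{neighbors} if they differ in one row. An algorithm $\cA$ is \emph{$(\eps,\delta)$-differentially private} (DP) if $\Pr[\cA(X)\in S]\le e^\eps\Pr[\cA(X')\in S]+\delta$ for all neighbors $X,X'$ and events $S$. Throughout, $0<\eps\le1$ and $0<\delta\le1/3$. We use three standard facts \cite{DR14}: post-processing preserves privacy; the parameters add under composition; and Gaussian noise with standard deviation $\sqrt{2\ln(1.25/\delta)}/\eps$ times the $\ell_2$ sensitivity gives $(\eps,\delta)$-DP.

We also use that a $p\times q$ matrix $A$ with independent centered entries of subgaussian norm at most $\sigma$ satisfies \cite[Theorem 4.4.5]{Ver18}
\begin{equation}\label{eq.op}
\E\|A\|_{op}^2=O\big(\sigma^2(p+q)\big).
\end{equation}

\subsection{Local Pseudorandom Generators}

Only our computational lower bounds use the following assumption.

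\begin{assumption}\label{as.prg}
For some constant $\gamma>0$ there are functions $G_\lambda:\{0,1\}^\lambda\to\{0,1\}^{\lceil\lambda^{1+\gamma}\rceil}$ such that each output bit depends on $O(1)$ input bits, and every polynomial-size circuit family distinguishes the output on a uniform seed from a uniform string with advantage $\lambda^{-\omega(1)}$.
\end{assumption}

This is the assumption of a polynomial-stretch generator in $\mathrm{NC}^0$. The standard candidate is due to Goldreich \cite{Gol00}, and it is one of the assumptions in the obfuscation scheme of \cite{JLS21}. Composing the generator a constant number of times gives any polynomial stretch, still with constant locality.

\section{Private Releases for All Targets}

We present two releases, and then state the limits that apply to every release.

\subsection{A Synthetic Donor Pool $\Pool$}

The subroutine $\Counts$ (Algorithm \ref{alg.counts}) takes a dataset $D$ of $n$ points in a finite set $U$, and a family $\cF$ of subsets of $U$. We write $D(S)$ for the number of points in $S$. The subroutine fits a measure $\mu$ by repeatedly correcting a set whose mass is wrong by a factor $1+\zeta$. A point of $U$ that has been corrected $R$ times is set aside for the next phase, which limits how often any record can be involved. The goal is that for all $S\in\cF$,
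\begin{equation}\label{eq.counts}
D(S)\le(1+\zeta)\mu(S)+2J\Lambda\quad\text{and}\quad \mu(S)\le(1+\zeta)\big(D(S)+2J\Lambda\big),
\end{equation}
where $J=\lfloor\log_2n\rfloor+1$ and $\Lambda$ is set by the algorithm.

\begin{algorithm}[ht]
\caption{$\Counts(D,U,\cF,\zeta,\eps,\delta,\beta)$}\label{alg.counts}
\begin{algorithmic}
\State Let $R=\lceil16(1+\ln|U|)/\zeta^2\rceil$ and $\eta=\eps/(10\sqrt{RJ}\ln(1/\delta))$
\State Let $\Lambda=1+\eta^{-1}\ln\big((2|\cF|+1)nRJ/\beta\big)$, $V=U$ and $\mu=0$
\For{phase $j=0,\dots,J-1$}
\State Let $A=V$, and let $\nu(x)=2^{-j}n/|U|$ for $x\in V$
\For{at most $nR$ rounds}
\State For $S\in\cF$, give option $(S,+)$ the score $D(S\cap A)-(1+\zeta)\nu(S\cap A)$
\State For $S\in\cF$, give option $(S,-)$ the score $\nu(S\cap A)/(1+\zeta)-D(S\cap A)$
\State Give option \textsc{stop} the score $\Lambda$
\State Draw an option with probability proportional to $\exp(\eta\cdot\text{score})$
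\State On \textsc{stop}, leave the inner loop; on $(S,\pm)$, multiply $\nu$ on $S\cap A$ by $(1+\zeta)^{\pm1}$
\State Remove from $A$ every point that has been updated $R$ times in this phase
\EndFor
\State Set $\mu=\nu$ on $A$, and replace $V$ by $V\setminus A$
\EndFor
\State Output $\mu$
\end{algorithmic}
\end{algorithm}

$\Pool$ (Algorithm \ref{alg.pool}) applies this subroutine on the grid $U=(\frac1n\mathbb Z\cap[-1,1])^T$ to the families
\[
\cF_s=\Big\{\{x\in U:\ip ax>t,\ \ip{a'}x>t'\}\ :\ a,a'\in\mathbb Z^T,\ \|a\|_1,\|a'\|_1\le s,\ t,t'\in\R\Big\}.
\]

\begin{algorithm}[ht]
\caption{$\Pool(X,\eps,\delta)$}\label{alg.pool}
\begin{algorithmic}
\State \textbf{Step 1: Measure.} Round the rows of $X$ to $U$, obtaining $D$
\For{all $s$ and $1/\zeta$ in $\{1,2,4,\dots,2^{J-1}\}$}
\State Run $\Counts(D,U,\cF_s,\zeta,\eps/J^2,\delta/J^2,0.01/J^2)$
\EndFor
\State \textbf{Step 2: Synthesize.} Output the first $\tilde X\in U^n$ that satisfies \eqref{eq.counts} in place of $D$ for every run
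\State If there is none, output $\tilde X=0$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm.priv}
$\Pool$ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{theorem}\label{thm.acc}
There is $\Psi=\tilde O(T^{1/4}/\sqrt\eps)$ such that, with probability at least $0.99$, the output of $\Pool$ has the following property. For every $f\in\R^n$ there are doubly stochastic matrices $P,P'$ with
\[
\|X^\top f-\tilde X^\top Pf\|_\infty\le\Psi\|f\|_2\quad\text{and}\quad\|\tilde X^\top f-X^\top P'f\|_\infty\le\Psi\|f\|_2 .
\]
\end{theorem}

\begin{corollary}\label{cor.serve}
Running synthetic control on $\tilde X$ serves every compact, convex, permutation-invariant $W\subseteq B_k$ with error $\tilde O(T^{1/4}/\sqrt{\eps k})$. One output works for all such $W$, all $k$ and all intervention times.
\end{corollary}

These results are proved in Sections \ref{s.priv} and \ref{s.acc}.

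\subsection{An Efficient Release for Ridge Weights $\Gram$}

Let $z_i=(x_{i,pre}/\sqrt{T_0},\,x_{i,post}/\sqrt{T_1})$ and $\Sigma=\sum_iz_iz_i^\top$. The release $\Gram$ adds to $\Sigma$ a symmetric matrix whose entries on and above the diagonal are independent $N(0,32\ln(1.25/\delta)/\eps^2)$. It sets negative eigenvalues to zero and publishes the result $\tilde\Sigma$. The analyst finds a point $v$ of the ellipsoid $\{\tilde\Sigma^{1/2}u:\|u\|_2^2\le1/k\}$ that minimizes $\|v_{pre}-y_{pre}/\sqrt{T_0}\|_2$, and predicts $\sqrt{T_1}\,v_{post}$. Both steps take polynomial time.

\begin{theorem}\label{thm.gram}
$\Gram$ is $(\eps,\delta)$-DP and serves $B_k$ with error $O\big((T\ln(1/\delta))^{1/4}/\sqrt{\eps k}\big)$.
\end{theorem}

The proof is in Section \ref{s.gram}.

\subsection{Comparison with All Other Releases}

When $T_0$ and $T_1$ are comparable, both releases are optimal up to logarithmic factors for errors between $T^{-1/2}$ and a constant.

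\begin{theorem}\label{thm.lower}
There is an absolute constant $c>0$ such that the following holds. Let $g=\lfloor\sqrt{T_1}/(36\eps)\rfloor$, $g\le k\le cg\min\{T_0,T_1\}$, $n\ge4k$ and $\delta\le1/(100n)$. If an $(\eps,\delta)$-DP release serves some $W$ with $\Delta_k\subseteq W\subseteq B_k$ with error $\alpha$, then $\alpha\ge c\,T_1^{1/4}/\sqrt{\eps k}$.
\end{theorem}

Simplex and ridge weights thus have the same statistical cost in this range. Their computational costs differ. By Corollary \ref{cor.serve}, $k=T^7$ suffices for error $T^{-3}$ when $\eps=1$, $n=2k$ and $\delta=1/(2n)$. For ridge weights, $\Gram$ achieves this efficiently. For simplex weights, no polynomial number of donors allows an efficient release.

\begin{theorem}\label{thm.hardsc}
Suppose Assumption \ref{as.prg} holds, and fix $C\ge1$. Let $T_1=1$ and $n=2k$, where $T\le k=k(T)\le T^C$. No release with a polynomial-time algorithm and predictor is $(1,1/(2n))$-DP and serves $\Delta_k$ with error $T^{-3}$ for all large $T$.
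\end{theorem}

For a dataset $D\in\{0,1\}^{n\times d}$ and a set of columns $Q\subseteq[d]$, the \emph{marginal} $q_Q(D)$ is the fraction of rows that are zero on all of $Q$.

\begin{theorem}\label{thm.hard}
Suppose Assumption \ref{as.prg} holds. For every $C\ge1$ there is a constant $\alpha>0$ with the following property. If $d\le n=n(d)\le d^C$, then there are no polynomial-time algorithms $\cA$ (randomized) and $\Eval$ (deterministic) such that, for all large $d$, $\cA$ is $(1,1/(4n))$-DP and every $D\in\{0,1\}^{n\times d}$ satisfies
\[
\Pr\Big[\,|\Eval(\cA(D),Q)-q_Q(D)|\le\alpha\ \text{ for all }Q\subseteq[d]\,\Big]\ge 2/3 .
\]
\end{theorem}

\begin{remark}
Theorem \ref{thm.hard} places no restriction on the form of $\cA(D)$. It rules out error $o(1)$ from $\mathrm{poly}(d)$ rows, and it rules out efficient algorithms that need $h(\alpha)\,d^{O(1)}$ rows, for any function $h$. The same conclusions hold for halfspace queries, since each marginal is a halfspace.
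\end{remark}

Theorem \ref{thm.lower} is proved in Section \ref{s.lower}. Theorems \ref{thm.hardsc} and \ref{thm.hard} are proved in Section \ref{s.hard}, which can be read independently.

\section{Privacy Guarantees of $\Pool$}\label{s.priv}

Step 1 makes $J^2$ calls to $\Counts$, and Step 2 is post-processing. Theorem \ref{thm.priv} therefore follows by composition from the next lemma.

\begin{lemma}
$\Counts$ is $(\eps,\delta)$-DP.
\end{lemma}
\begin{proof}
The sets $A,V$ and the measures $\nu,\mu$ are functions of the sequence of options drawn, so it suffices to show that this sequence is private. Let $D'$ be $D$ with $x$ replaced by $x'$. Call an option $(S,\pm)$ \emph{exposed} if $S\cap A$ contains $x$ or $x'$. Each point is updated at most $R$ times per phase, so at most $2RJ$ exposed options are ever drawn.

Condition on the options drawn before some round, and take expectations over that round's option under $D$. Let $I$ indicate that it is exposed, and let $p=\E I$. Let $Y$ be its score under $D'$ minus its score under $D$, so $|Y|\le I$. The privacy loss of the round is $L=-\eta Y+\ln\E e^{\eta Y}$.

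Put $a=2\ln(1/\delta)/\eps\ge1$ and $\omega=5a^2\eta^2=1/(5RJ)$. Then $\omega\le a\eta\le1/5$. Using $e^y\le1+y+y^2$ for $y\le1$,
\begin{align*}
\E e^{aL-\omega I}&=\E e^{-a\eta Y-\omega I}\cdot\big(\E e^{\eta Y}\big)^a\\
&\le\exp\big(-a\eta\E Y-\omega p+4a^2\eta^2p\big)\exp\big(a\eta\E Y+a\eta^2p\big)\le1 .
\end{align*}
Iterating over the rounds, the total loss satisfies $\E e^{a\sum L}\le e^{2RJ\omega}=e^{2/5}$. By Markov's inequality it exceeds $\eps$ with probability at most $e^{2/5}\delta^2\le\delta$. This holds for every ordered pair of neighbors, which implies $(\eps,\delta)$-DP.
\end{proof}

\section{Accuracy Guarantees of $\Pool$}\label{s.acc}

We pass from counts to sums over the $k$ most extreme donors, and from these to arbitrary weights.

\subsection{Accuracy of the counts}

\begin{lemma}\label{lem.counts}
For $0<\zeta\le1$, with probability at least $1-\beta$ the output of $\Counts$ satisfies \eqref{eq.counts} for all $S\in\cF$.
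\end{lemma}
\begin{proof}
In any round, the probability of drawing a score more than $\Lambda-1$ below the maximum is at most $(2|\cF|+1)e^{-\eta(\Lambda-1)}=\beta/(nRJ)$. Assume this never happens. Then every update has score at least $1$, and when \textsc{stop} is drawn all scores are at most $2\Lambda$.

We show by induction that phase $j$ starts with $D(V)\le n_j:=2^{-j}n$. The potential
\[
\Phi=\sum_{x\in V}\Big(D(x)\ln\frac{D(x)}{\nu(x)}-D(x)+\nu(x)\Big)
\]
is nonnegative, and is at most $n_j(1+\ln|U|)$ at the start of the phase. Consider an update with $a=D(S\cap A)$ and $b=\nu(S\cap A)$. If its sign is $+$, then $a\ge(1+\zeta)b+1$, and $\Phi$ decreases by
\[
a\ln(1+\zeta)-\zeta b\ge a\Big(\ln(1+\zeta)-\frac{\zeta}{1+\zeta}\Big)\ge\frac{a\zeta^2}8 .
\]
If its sign is $-$, then $b/(1+\zeta)\ge a+1$, and $\Phi$ decreases by
\[
\frac{\zeta b}{1+\zeta}-a\ln(1+\zeta)\ge\zeta+\frac{a\zeta^2}4 .
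\]
In both cases the decrease is at least $\zeta^2\max\{a,1\}/8$. The sum of $\max\{a,1\}$ over the phase is therefore at most $Rn_j/2$, so the phase ends with \textsc{stop}. Each record removed from $A$ contributes $R$ to this sum, so $D(V\setminus A)\le n_j/2$. This completes the induction.

Since $n_J<1$, the final sets $A$ of the $J$ phases contain every record. They are disjoint, and $\mu$ vanishes outside them. Summing over phases the bound $2\Lambda$ on the final scores of $(S,+)$ and $(S,-)$ gives \eqref{eq.counts}.
\end{proof}

In $\Pool$ we have $\ln|U|=T\ln(2n+1)$ and $|\cF_s|\le\big((2T+1)^s(2sn+2)\big)^2$. Hence there is $m=\tilde O(\sqrt T/\eps)$, with $m\ge1$, such that $2J\Lambda\le ms/\zeta$ in every run. With probability at least $0.99$, all runs satisfy \eqref{eq.counts}. We work on this event for the rest of the section. Step 2 then finds a solution, because $D$ is one.

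Combining the inequalities for $D$ and $\tilde X$ gives $\tilde X(S)\le D(S)+3\zeta D(S)+5ms/\zeta$ for $S\in\cF_s$, and the same with $D$ and $\tilde X$ exchanged. If $ms\le k\le n$, some run has $\sqrt{ms/k}\le\zeta\le2\sqrt{ms/k}$. Consequently,
\begin{equation}\label{eq.local}
|D(S)-\tilde X(S)|\le11\sqrt{msk}\qquad\text{whenever } S\in\cF_s,\ \ ms\le k\le n,\ \ \min\{D(S),\tilde X(S)\}\le k .
\end{equation}

\subsection{Accuracy on the most extreme donors}

For $v\in\R^n$, let $\Top_k(v)$ be the sum of its $k$ largest entries. For every $b\in\R$,
\begin{equation}\label{eq.top}
\Top_k(v)\le kb+\sum_i(v_i-b)_+ ,
\end{equation}
with equality when $b$ is the $k$th largest entry.

\begin{lemma}\label{lem.top}
Let $\gamma=\sqrt{2\ln(8nJ)}$. For all $k\in[n]$ and all $\theta$ with $\|\theta\|_1=1$,
\[
|\Top_k(X\theta)-\Top_k(\tilde X\theta)|\le70J\gamma\sqrt{mk}.
\]
\end{lemma}
\begin{proof}
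If $k<m$, the left side is at most $2k\le2\sqrt{mk}$, so assume $k\ge m$. Rounding changes $\Top_k$ by at most $k/n\le1$. It thus suffices to compare $D$ with $\tilde X$.

Draw independent signed standard basis vectors with mean $\theta$, and let $\theta_s$ be the average of the first $s$. Put $\gamma_s=\gamma/\sqrt s$. By Hoeffding's inequality and a union bound, with probability at least $1/2$ we have $|\ip{\theta_s-\theta}x|\le\gamma_s$ for all $2n$ rows $x$ of $D$ and $\tilde X$ and all powers of two $s\le n$. Fix such an outcome.

Let $b$ be the $k$th largest entry of $D\theta$, and define $g_s(x)=(\ip{\theta_s}x-b-\gamma_s)_+$. Then $g_1=0$, since $\gamma\ge2$. On all $2n$ rows,
\begin{equation}\label{eq.sandwich}
(\ip\theta x-b-2\gamma_s)_+\le g_s(x)\le(\ip\theta x-b)_+ .
\end{equation}
For $s\ge2$, the increment $h_s=g_s-g_{s/2}$ therefore satisfies $|h_s|\le3\gamma_s$ on these rows. It is nonzero on at most $k$ rows of $D$. This is the purpose of shifting the threshold by $\gamma_s$.

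For $t\ge0$, we have $u_+-v_+>t$ exactly when $u>t$ and $u-v>t$. The vectors $s\theta_s$, $s\theta_{s/2}$ and $s(\theta_s-\theta_{s/2})$ are integral with $\ell_1$ norm at most $s$. Hence $\{h_s>t\}$ and $\{-h_s>t\}$ belong to $\cF_s$. Let $s^*$ be the largest power of two with $ms^*\le k$. For $2\le s\le s^*$, integrating \eqref{eq.local} over $0\le t\le3\gamma_s$ gives
\[
\Big|\sum_{x\in\tilde X}h_s(x)-\sum_{x\in D}h_s(x)\Big|\le2\cdot3\gamma_s\cdot11\sqrt{msk}=66\gamma\sqrt{mk}.
\]
Also $2k\gamma_{s^*}\le3\gamma\sqrt{mk}$. Summing the increments and using \eqref{eq.top} and \eqref{eq.sandwich},
\begin{align*}
\Top_k(\tilde X\theta)&\le k(b+2\gamma_{s^*})+\sum_{x\in\tilde X}g_{s^*}(x)\\
&\le kb+\sum_{x\in D}g_{s^*}(x)+69J\gamma\sqrt{mk}\ \le\ \Top_k(D\theta)+69J\gamma\sqrt{mk}.
\end{align*}
Since \eqref{eq.local} is symmetric, the same argument applies with $D$ and $\tilde X$ exchanged.
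\end{proof}

\subsection{Accuracy for all weights}

\begin{proof}[Proof of Theorem \ref{thm.acc}]
Fix $f$, and let $K(X)=\{X^\top Pf:P\text{ doubly stochastic}\}$. Let $f^+$ and $f^-$ be the positive and negative parts of $f$, each sorted in decreasing order, with $f^\pm_{n+1}=0$. By Birkhoff's theorem, the rearrangement inequality and summation by parts, the support function of $K(X)$ is
\[
\max_{v\in K(X)}\ip\theta v=\sum_{\pm}\sum_{k=1}^n(f^\pm_k-f^\pm_{k+1})\,\Top_k(\pm X\theta).
\]
By Cauchy--Schwarz and $\sqrt k-\sqrt{k-1}\le1/\sqrt k$,
\[
\sum_\pm\sum_k(f^\pm_k-f^\pm_{k+1})\sqrt k=\sum_\pm\sum_kf_k^\pm\big(\sqrt k-\sqrt{k-1}\big)\le\sqrt{2(1+\ln n)}\,\|f\|_2 .
\]
Set $\Psi=70J\gamma\sqrt{2m(1+\ln n)}$. By Lemma \ref{lem.top}, the support functions of $K(X)$ and $K(\tilde X)$ differ by at most $\Psi\|f\|_2$ on the $\ell_1$ unit sphere. These compact convex sets are thus within Hausdorff distance $\Psi\|f\|_2$ in $\ell_\infty$. They contain $X^\top f$ and $\tilde X^\top f$, respectively.
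\end{proof}

\begin{proof}[Proof of Corollary \ref{cor.serve}]
Doubly stochastic matrices map $W$ into itself. So $X^\top W$ and $\tilde X^\top W$ are within $\ell_\infty$ Hausdorff distance $\Psi/\sqrt k$. The best pre-intervention fits in the two sets differ by at most this amount, and the analyst's trajectory lies within this amount of a point of $X^\top W$. Definition \ref{def.serve} holds with $\alpha=2\Psi/\sqrt k$.
\end{proof}

\section{Privacy and Accuracy Guarantees of $\Gram$}\label{s.gram}

\begin{proof}[Proof of Theorem \ref{thm.gram}]
Since $\|z_i\|_2^2\le2$, changing a row changes $\Sigma$ by at most $4$ in Frobenius norm. Privacy follows from the Gaussian mechanism. Apply \eqref{eq.op} to the two triangular parts of the noise. With probability at least $0.99$, its operator norm is at most some $\Lambda=O(\sqrt{T\ln(1/\delta)}/\eps)$. Since $\Sigma\succeq0$, removing negative eigenvalues changes the matrix by at most $\Lambda$, so $\|\tilde\Sigma-\Sigma\|_{op}\le2\Lambda$.

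The set $\{\sum_if_iz_i:f\in B_k\}$ has support function $\sqrt{\theta^\top\Sigma\theta/k}$, and the analyst's ellipsoid has support function $\sqrt{\theta^\top\tilde\Sigma\theta/k}$. As $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$, their Euclidean Hausdorff distance is at most $\sqrt{2\Lambda/k}$. The argument for Corollary \ref{cor.serve} gives $\alpha=2\sqrt{2\Lambda/k}$.
\end{proof}

\section{Statistical Cost of Privacy}\label{s.lower}

We divide the donors into groups that are each too small for their mean to be learned privately. Accurate predictions for all targets would reveal most of these means.

\begin{proof}[Proof of Theorem \ref{thm.lower}]
Let $r=\lceil k/g\rceil$, so $k\le rg\le2k$ and $r\le2c\min\{T_0,T_1\}$. Choose orthogonal vectors $h_1,\dots,h_r\in[-1,1]^{T_0}$ with $\|h_j\|^2\ge1/2$, by padding rows of a Hadamard matrix with zeros. Draw $\mu\in[-1,1]^{r\times T_1}$ uniformly, with rows $\mu_j$. Group $j$ has $g$ donors. Each has pre-intervention series $h_j$, and independent $\pm1$ post-intervention outcomes with mean vector $\mu_j$. All other donors are zero. Let $Z$ be the $rg\times T_1$ matrix of deviations of these outcomes from their means.

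\emph{Reconstruction.} For $\sigma\in\{\pm1\}^r$, let $a_j(\sigma)=(1+\sigma_j)/(2r)$, and let $\hat y_\sigma$ be the prediction for the target $\sum_ja_j(\sigma)h_j$. This target is fitted exactly in $\Delta_k$: put weight $1/(rg)$ on each donor in a group with $\sigma_j=1$, and on enough zero donors to make the total one. When the release succeeds, the weights $f\in B_k$ of Definition \ref{def.serve} therefore have group totals within $\sqrt2\alpha$ of $a(\sigma)$ in $\ell_2$. Hence for every $\sigma$,
\[
\Big\|\hat y_\sigma-\sum_ja_j(\sigma)\mu_j\Big\|\le\xi:=\alpha+\frac{\sqrt2\alpha\|\mu\|_{op}}{\sqrt{T_1}}+\frac{\|Z\|_{op}}{\sqrt{kT_1}} .
\]
By \eqref{eq.op}, $\E\xi^2=O(\alpha^2+1/T_1+1/k)$. Let $\hat\mu_j$ be $2r\,\E_\sigma[\sigma_j\hat y_\sigma]$, for uniform $\sigma$, with entries clipped to $[-1,1]$. On success, Bessel's inequality gives $\sum_j\|\hat\mu_j-\mu_j\|^2\le4r^2\xi^2$. Allowing for failure,
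\begin{equation}\label{eq.recon}
\frac1r\sum_j\E\|\hat\mu_j-\mu_j\|^2\le0.04+O\big(r\alpha^2+r/T_1+r/k\big).
\end{equation}

\emph{Fingerprinting.} Let $p$ be uniform on $[-1,1]$, let $b_1,\dots,b_g$ be independent signs with mean $p$, and let $\hat p$ be a bounded randomized function of them. Writing $h(p)=\E[\hat p\mid p]$, differentiation and integration by parts give
\[
\E\Big[(\hat p-p)\sum_i(b_i-p)\Big]=\E[(1-p^2)h'(p)]=2\E[p\hat p]\ge\tfrac13-\E(\hat p-p)^2 .
\]
Fix $j$, and put $Y_i=\ip{\hat\mu_j-\mu_j}{x_{i,post}-\mu_j}$ for each donor $i$ in group $j$. Summing over periods yields $\sum_i\E Y_i\ge T_1/3-\E\|\hat\mu_j-\mu_j\|_2^2$.

Define $Y_i'$ in the same way, but compute $\hat\mu_j$ after resampling donor $i$. Then $\E Y_i'=0$ and $\E Y_i'^2\le4T_1$, so the positive and negative parts of $Y_i'$ have the same mean, which is at most $\sqrt{T_1}$. Both $|Y_i|$ and $|Y_i'|$ are at most $4T_1$. Applying privacy to tail probabilities and integrating,
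\[
\E Y_i\le(e^\eps-e^{-\eps})\sqrt{T_1}+8\delta T_1\le3\eps\sqrt{T_1}+8\delta T_1\le T_1/(6g).
\]
Thus $\E\|\hat\mu_j-\mu_j\|^2\ge1/6$ for every $j$.

Finally, $r/T_1\le2c$. The hypotheses force $T_1\ge1/c$, so $r/k\le2/g=O(\sqrt c)$. For small $c$, \eqref{eq.recon} now gives $\alpha^2=\Omega(1/r)=\Omega(\sqrt{T_1}/(\eps k))$.
\end{proof}

\section{Computational Cost of Privacy}\label{s.hard}

To prove Theorem \ref{thm.hard}, we give each of $n$ users a key, and encrypt an index $j\in\{0,\dots,n\}$ so that user $i$ can decrypt the bit $\one[j\ge i]$. Keys become rows and ciphertexts become marginals. An accurate summary distinguishes index $n$ from index $0$, and hence distinguishes some $i$ from $i-1$. A private summary would sometimes do so without the key of user $i$, which the scheme prevents.

Fix $C$, and let $d$ be large. In this section $O(1)$ may depend on $C$. Set
\[
\lambda=\lfloor d^{1/3}\rfloor,\qquad c=\lceil4C\rceil,\qquad\tau=4c,\qquad t=c\tau+1,
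\]
so that $\lambda^c>n$. Fix a finite field $\F$ of characteristic two with more than $t$ elements. Assumption \ref{as.prg} provides a pseudorandom generator $G:\{0,1\}^\lambda\to\F^{[n]\times[\lambda]}$ in which each output $G(s)_{i,z}$ depends on $O(1)$ bits of $s$.

\subsection{A scheme with local decryption}

\paragraph{Comparison as a polynomial.}
Write $j$ in base $\lambda$ with digits $j_1,\dots,j_c$, most significant first. Let $e(j)$ have the coordinates $e_{l,a}=\one[j_l\ge a]$ for $l\in[c]$ and $0\le a\le\lambda$. For $i\in[n]$ with digits $i_l$, put $E_l=e_{l,i_l}-e_{l,i_l+1}$, which indicates that $j_l=i_l$. The polynomial
\[
P_i(e)=\prod_{l=1}^cE_l+\sum_{l=1}^ce_{l,i_l+1}\prod_{l'<l}E_{l'}
\]
over $\F$ has degree at most $c$, involves $2c$ coordinates, and satisfies $P_i(e(j))=\one[j\ge i]$.

\paragraph{Sharing an index.}
For each coordinate of $e(j)$, choose a uniform polynomial of degree at most $\tau$ with that constant term. Evaluating these polynomials at $t$ fixed distinct nonzero points gives vectors $e^1,\dots,e^t$. Any $\tau$ of these vectors have a joint distribution that does not depend on $j$. Since $t>c\tau$, interpolation gives fixed coefficients $\pi_g\in\F$ with $\sum_g\pi_gP_i(e^g)=\one[j\ge i]$.

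For each pair $g\ne h$ in $[t]$, also draw a seed $\rho_{gh}=\rho_{hg}\in\{0,1\}^\lambda$. The $g$th \emph{share} is $u^g=(e^g,(\rho_{gh})_{h\ne g})$, written as a string of $w=O(\lambda)$ bits. Define
\[
\varphi_{i,g}(u^g)=\pi_gP_i(e^g)+\sum_{h\ne g}G(\rho_{gh})_{i,1}.
\]
Each generator term occurs for two values of $g$ and cancels, so
\begin{equation}\label{eq.sum}
\sum_{g=1}^t\varphi_{i,g}(u^g)=\one[j\ge i].
\end{equation}
The function $\varphi_{i,g}$ depends only on a set $I_{i,g}\subseteq[w]$ of $O(1)$ positions. Pad these sets to a common size $L\ge1$. For large $d$ we may identify $\{0,1\}^L$ with a subset of $[\lambda]$.

\paragraph{Keys.}
The \emph{master secret} consists of an independent \emph{copy} for each $(g,p)\in[t]\times[\lambda]$. A copy is a uniform mask $r\in\{0,1\}^w$ together with uniform seeds $s_{l,b}\in\{0,1\}^\lambda$ for $l\in[w]$ and $b\in\{0,1\}$. For user $i$, with $I=I_{i,g}$, this copy defines a table of constant size:
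\[
\Gamma_{i,g,p}(z)=\varphi_{i,g}(z\oplus r_I)+\sum_{l\in I}G(s_{l,z_l})_{i,z},\qquad z\in\{0,1\}^I .
\]
The \emph{key} of user $i$ is the list of its $t\lambda$ tables.

\paragraph{Encryption.}
$\Enc(j)$ draws fresh shares $u^1,\dots,u^t$ of $j$ and independent uniform \emph{pointers} $p_1,\dots,p_t\in[\lambda]$. It encodes $u^g$ under copy $(g,p_g)$ as the string $v=u^g\oplus r$ together with the seeds $(s_{l,v_l})_{l\in[w]}$. The ciphertext consists of the pointers and the concatenation $\sigma\in\{0,1\}^N$ of the $t$ encodings. Here $N=tw(\lambda+1)=O(\lambda^2)$.

\paragraph{Decryption.}
For each $g$, user $i$ computes
\[
\Gamma_{i,g,p_g}(v_I)-\sum_{l\in I}G(s_{l,v_l})_{i,v_I}=\varphi_{i,g}(u^g),
\]
and adds the results to obtain $\one[j\ge i]$. Over all $2^L$ possible values of each $v_I$, this reads $\sigma$ only on a set $R_i\subseteq[N]$ of $O(1)$ positions that depends only on $i$. Call
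\[
\big(\sigma_{R_i},\ \Gamma_{i,1,p_1},\dots,\Gamma_{i,t,p_t}\big)\ \in\ \mathcal V_i:=\{0,1\}^{R_i}\times\big(\F^{2^L}\big)^t
\]
the \emph{view} of user $i$. Decryption is a fixed function $\Dec_i:\mathcal V_i\to\F$ of the view, and $|\mathcal V_i|\le B$ for a constant $B$ depending only on $C$ and the generator.

\subsection{Security for two ciphertexts}

\begin{lemma}\label{lem.secure}
Fix $i\in[n]$. For $j,j'\in\{i-1,i\}$, consider the keys of all users other than $i$, together with ciphertexts $\Enc(j)$ and $\Enc(j')$ drawn independently under the same master secret. Polynomial-size circuits distinguish any two of these four distributions with advantage $O(n^{-4})$.
\end{lemma}
\begin{proof}
Let $H$ be the set of $g$ for which the two ciphertexts have the same pointer $p_g$. The pointers do not depend on $j,j'$, and $\Pr[|H|>\tau]\le2^t\lambda^{-\tau}=O(n^{-4})$. Condition on pointers with $|H|\le\tau$. We make two changes. Each replaces polynomially many outputs of $G$, on independent seeds that are used nowhere else, by uniform strings. Each therefore alters acceptance probabilities by $\lambda^{-\omega(1)}$. This bound is uniform in $i$ and the pointers, because $G$ is secure against circuits.

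\emph{First change.} For $g\notin H$, each ciphertext encodes its share $u$ under a copy that is used only once. Given $u$ and the mask $r$ of that copy, the seeds $s_{l,1-v_l}$ enter only through $G(s_{l,1-v_l})$. Replace these outputs by uniform strings.

Consider the table of a user $i'\ne i$ in this copy, and let $I=I_{i',g}$. Each entry with $z\ne v_I$ contains position $(i',z)$ of at least one of the uniform strings, and no other entry uses that position. All such entries become independent and uniform. The remaining entry is $\varphi_{i',g}(u)$ plus a function of the encoding. The encoding itself is uniform, whatever $u$ is. So the tables and the encoding of this copy can be sampled efficiently from the values $(\varphi_{i',g}(u))_{i'\ne i}$ alone.

Copies that are used twice can be sampled from the two shares that they encode, and unused copies need no input. The whole distribution can now be sampled efficiently from two independent lists, one for each ciphertext, of the form
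\begin{equation}\label{eq.list}
(u^g)_{g\in H},\qquad\big(\varphi_{i',g}(u^g)\big)_{g\notin H,\ i'\ne i}.
\end{equation}

\emph{Second change.} In \eqref{eq.list}, a seed $\rho_{gh}$ with $g,h\notin H$ enters only through $G(\rho_{gh})$. Replace these outputs by uniform strings. For each $i'$, their contribution to $(\varphi_{i',g}(u^g))_{g\notin H}$ is then a uniform vector with sum zero, independently over $i'$. By \eqref{eq.sum}, given $(u^g)_{g\in H}$, the values for user $i'$ are uniform subject to having sum
\[
\one[j\ge i']-\sum_{g\in H}\varphi_{i',g}(u^g).
\]
For $i'\ne i$, this sum is the same for $j=i-1$ and $j=i$. The distribution of $(u^g)_{g\in H}$ does not depend on $j$, because $|H|\le\tau$. The same applies to the second ciphertext, so after both changes the four distributions coincide.
\end{proof}

\subsection{Hardness of releasing marginals}

\begin{proof}[Proof of Theorem \ref{thm.hard}]
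Let $\alpha=1/(8B)$, and suppose that $\cA$ and $\Eval$ exist. We may clip the values of $\Eval$ to $[0,1]$.

\emph{The dataset.} Use one column for each $(l,b)\in[N]\times\{0,1\}$, one for each $(g,p)\in[t]\times[\lambda]$, and one further column $\star$. These are $O(\lambda^2)\le d$ columns, and the remaining columns are zero. A ciphertext $\chi=(p_1,\dots,p_t,\sigma)$ defines the marginal on
\[
Q(\chi)=\{(l,\sigma_l):l\in[N]\}\cup\{(g,p_g):g\in[t]\}\cup\{\star\}.
\]
Draw a master secret. Each user $i$ independently draws a uniform \emph{guess} $(\hat\sigma,\hat\Gamma_1,\dots,\hat\Gamma_t)\in\mathcal V_i$ of its view. Row $i$ of $D$ has ones in exactly the following columns:
\begin{itemize}
\item $(l,1-\hat\sigma_l)$ for each $l\in R_i$;
\item $(g,p)$ whenever $\Gamma_{i,g,p}\ne\hat\Gamma_g$;
\item $\star$, if $\Dec_i$ applied to the guess is not $1$.
\end{itemize}
This row is computed efficiently from the key and the guess of user $i$. It is zero on $Q(\chi)$ exactly when the guess equals the view of $\chi$ and decrypts to $1$. For $\chi\sim\Enc(j)$, this means that the guess is correct and $j\ge i$.

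It follows that $q_{Q(\chi)}(D)=0$ for every encryption $\chi$ of $0$. Given the master secret, $\E_{\chi\sim\Enc(n)}\,q_{Q(\chi)}(D)$ is an average of $n$ independent variables in $[0,1]$, one for each guess, each with mean at least $1/B$. By Chebyshev's inequality it is at least $1/(2B)$ with probability $1-o(1)$.

\emph{Accuracy implicates a user.} For a summary $S$ and a master secret, define
\[
a_i(S)=\E_{\chi\sim\Enc(i)}\Eval(S,Q(\chi))-\E_{\chi\sim\Enc(i-1)}\Eval(S,Q(\chi)).
\]
With probability at least $2/3-o(1)\ge1/2$, the telescoping sum $\sum_ia_i(\cA(D))$ is at least $1/(2B)-2\alpha=1/(4B)$. Hence some fixed $i$ satisfies
\[
\Pr\Big[a_i(\cA(D))\ge\frac1{4Bn}\Big]\ge\frac1{2n}.
\]

\emph{Privacy removes that user.} Let $D'$ be $D$ with row $i$ set to zero. Apply privacy for each fixed master secret and list of guesses, and then average. The displayed event has probability at least $1/(4en)$ with $D'$ in place of $D$. Therefore
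\begin{equation}\label{eq.second}
\E\big[a_i(\cA(D'))^2\big]\ge\frac1{64eB^2n^3}.
\end{equation}

\emph{Security gives a contradiction.} Consider the following polynomial-size test. Given the keys of the users other than $i$ and two ciphertexts $\chi,\chi'$, it builds $D'$, computes $S=\cA(D')$, and accepts with probability $\Eval(S,Q(\chi))\cdot\Eval(S,Q(\chi'))$. Let $A_{j,j'}$ be its acceptance probability when the encrypted indices are $j,j'$. The two ciphertexts are independent given the master secret and $S$, so
\[
\E\big[a_i(\cA(D'))^2\big]=A_{i,i}-A_{i,i-1}-A_{i-1,i}+A_{i-1,i-1}.
\]
By Lemma \ref{lem.secure} this is $O(n^{-4})$, which contradicts \eqref{eq.second} for large $d$.
\end{proof}

\subsection{Hardness of serving simplex weights}

It remains to show that a simplex-weighted prediction can compute any marginal.

\begin{proof}[Proof of Theorem \ref{thm.hardsc}]
Suppose such a release exists. Let $\alpha=T^{-3}$ and $d=T-2$. Given $D\in\{0,1\}^{k\times d}$, form $2k$ donors as follows. Each row $u_i$ of $D$ gives a donor with pre-intervention series $\sqrt\alpha\,(u_i,0)$ and post-intervention outcome $1$. There are also $k$ \emph{reference} donors, each with series $\sqrt\alpha\,(0,\dots,0,\frac12)$ and outcome $0$. Running the release on this pool is $(1,1/(4k))$-DP with respect to $D$.

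To answer $Q$, return the prediction for the target $y_{pre}=-(\one_Q,1)$. Write $q=q_Q(D)$. For $f\in\Delta_k$, let $a$ be its weight on the rows of $D$ that are zero on $Q$, and $b$ its weight on the other rows of $D$. Then $a\le q$ and $X_{post}^\top f=a+b$. Moreover,
\[
\|X_{pre}^\top f-y_{pre}\|_2^2\ge\|y_{pre}\|_2^2+2\sqrt\alpha\Big(b+\frac{1-a-b}2\Big)=\|y_{pre}\|_2^2+\sqrt\alpha\,(1-a+b).
\]
Let $f^\circ\in\Delta_k$ put weight $1/k$ on each row that is zero on $Q$, and spread the rest evenly over the reference donors. Then
\[
\|X_{pre}^\top f^\circ-y_{pre}\|_2^2\le\|y_{pre}\|_2^2+\sqrt\alpha\,(1-q)+\alpha T_0 .
\]
Now let $f$ be the weights given by Definition \ref{def.serve}. Since $\|X_{pre}^\top f^\circ-y_{pre}\|\le2$, the squared Euclidean residual of $f$ exceeds that of $f^\circ$ by at most $5\alpha T_0$. Combining the two displays gives
\[
|a+b-q|\le(q-a)+b\le6T_0\sqrt\alpha .
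\]
The prediction is within $\alpha$ of $a+b$. With probability at least $0.99$, every marginal is thus answered within $7/\sqrt T=o(1)$. Since $d\le k\le d^{C+1}$ for large $d$, this contradicts Theorem \ref{thm.hard}.
\end{proof}

\section{Conclusion}

One private release can support synthetic control for every target, with error $\tilde O(T^{1/4}/\sqrt{\eps k})$. A curator whose analysts use ridge weights can publish it in polynomial time. Under Assumption \ref{as.prg}, no release for nonnegative weights has both running time and number of donors polynomial in $T$ and $1/\alpha$, because it would summarize all marginals.

Three questions remain open here. Our statistical lower bound covers $k$ only up to order $T^{3/2}/\eps$. The constant $\alpha$ in Theorem \ref{thm.hard} shrinks as the exponent $C$ grows, so a fixed error such as $0.01$ is not ruled out. Finally, our hard marginals involve polynomially many attributes, and the proof does not address marginals of constant width.

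\end{document}
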